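# Separation Theorems for Lossy Source-Channel Coding over Packet-Erasure Interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what joint source-channel coding (JSCC) can achieve when the application reaches the physical channel only through a packet-erasure interface. The network may use any code, any packet sizes and any joint law of erasures. We require that the payload be at most linear in the blocklength $n$ and that, up to vanishing total variation, packets be erased independently of their content and never corrupted. The physical channel is either a power-constrained Gaussian channel or a discrete memoryless channel with positive transition probabilities.

When the channel is an unknown member of a finite degraded family, the achievable throughputs are exactly those of superposition coding. For finite-alphabet memoryless sources, the achievable distortions are exactly those of successive refinement followed by superposition coding.

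When the channel is known and has positive dispersion and a unique capacity-achieving input, we characterize all limit laws of the delivered payload on the $\sqrt n$ scale by a Kraft-type inequality. For regular memoryless sources with positive rate-dispersion, it follows that no such interface improves on the second-order performance of separate coding. If the application may attach one of $L$ source-dependent labels to its payload, we find the exact limiting excess-distortion probability. It exceeds the unconstrained JSCC optimum by $\Theta(1/L)$.

## I. Introduction

JSCC has two well-known advantages over separate coding. If the channel is unknown, the distortion of a joint code can vary gradually with the channel quality. If the channel is known, a joint code needs a smaller second-order backoff from Shannon's limit [6], [7]. Both advantages seem to require one designer for the whole link. In practice, the application and the physical layer belong to different parties, who exchange packets.

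The multi-level reliability interface [2], [3] was proposed to obtain the benefits of JSCC without joint design. In its packet form, the network offers the application a channel that erases packets with nonuniform probabilities. The application builds a joint code for that channel, and the network shapes the erasures by unequal error protection [4].

Mahmood, Viswanathan and Du [1] showed that the application's half of this plan works very well. One channel-blind family of codes is second-order optimal over a regular class of nonstationary block erasure channels. Their analysis takes the erasure channel as given, which leaves the question on which the architecture depends: *which erasure channels can a network make out of a noisy physical channel, and how much of the JSCC gain survives end to end?*

If the physical channel is itself an erasure channel, all of the gain survives. The network passes the bits through, and the delivered amount tracks the channel quality, both across channels and across noise realizations. One might hope that a good network code makes a Gaussian channel behave in the same way, losing a few more packets when the noise is a little larger. We prove that this is impossible without a loss, and we determine exactly what is possible.

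Our results concern Gaussian channels and discrete memoryless channels (DMCs) with positive entries. They assume a payload of size $O(n)$ and an interface that is realized with vanishing error.

1. Over an unknown channel from a finite degraded family, every packet-erasure interface is matched at first order by layered digital transmission (Theorem 1).
2. Over a known channel with positive dispersion and a unique optimal input, every interface is matched at second order by picking a rate at random and delivering all or nothing (Theorem 2).
3. For such a channel and a regular source with positive rate-dispersion, fixed reliability levels therefore give no second-order gain over separation. The gain returns, at an exactly determined speed, if the protection may depend on a source-dependent label (Theorem 3).

All three converses rest on one fact (Proposition 1). Every network code has a *core*, a set of packets determined by the payload. Almost nothing outside the core is delivered, and the core is almost decodable from the channel output. The set of delivered packets may look random, but at first order the noise can only withhold parts of a message that the receiver essentially has.

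### A. Related Work and Contributions

Sending successively refined descriptions [9] by superposition coding [10], [11] is classical. It underlies the broadcast approach to fading [12], [13] and the variable-to-fixed capacity of Verdú and Shamai [14]. Its known optimality concerns messages that are fixed in advance or recovered in a fixed order. A packet interface may instead deliver any subset of the packets, chosen after seeing the noise. On erasure channels this freedom strictly enlarges the throughput region, so the broadcast converse does not cover it. Theorem 1 shows that the freedom has no value on the channels considered here.

The dispersions of joint and separate coding were found in [6], [7]. Protecting different source classes differently goes back to Csiszár [15] and is developed at finite blocklength in [6], [16]. The direct part of Theorem 3 is of this kind. The new part is the converse, which covers all network codes, formats and erasure laws. The normal approximations in [1], [5] start from a given erasure channel, and [4] analyzes specific network schemes.

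Realizing an interface is a channel conversion problem. Higher-order results on conversion [17], [18] concern a fixed memoryless target. Here the target is itself optimized and may have growing alphabets and arbitrary memory.

Our proofs use reverse hypercontractivity [19], [20], in the form that Liu, van Handel and Verdú [21] used for converses. The existence of a core is a sharp-threshold phenomenon in the spirit of [22], applied to all packets at once. We also bound the variance of an information density by a Poincaré inequality, as in [23]. Here the density is first localized, which reduces the variance from $O(n)$ to an arbitrarily small multiple of $n$.

Section II gives the definitions and the structural result. Section III treats unknown channels, and Section IV gives the second-order results. Section V concludes. The proofs are in Appendices A–D.

## II. Preliminaries

### A. Notation, Regularity Assumptions and Basic Definitions

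Logarithms are natural, $h$ is the binary entropy function, $Q$ is the standard Gaussian tail function, and $[K]=\{1,\dots,K\}$. The channel and source blocklengths are $n$ and $k$. A channel $W$ has capacity $C$ and dispersion $V$.

**Channel assumptions.** We assume A1 throughout, and A2 in Section IV.

- **A1.** Either $W$ has finite alphabets and all its entries are at least some $w>0$, or $W(\cdot|x)=\mathcal N(x,\sigma^2)$ and every codeword satisfies $\|x\|^2\le n\alpha$.
- **A2.** $V>0$ and, in the discrete case, the capacity-achieving input distribution is unique.

The source is i.i.d. with law $P_S$. The block distortion $\mathsf d_k$ is the average of a per-letter distortion $\mathsf d$. Theorem 3 uses the following conditions at distortion level $d$. They are those of [1], [8], together with positive rate-dispersion.

**Source conditions.**

- **C1.** The rate-distortion function $R_d$ is attained by a unique test channel, with output law $P_Z^*$, and $d_{\min}<d<d_{\max}$.
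- **C2.** $\mathbb E[\min_{z\in E}\mathsf d(S,z)]<\infty$ for some finite set $E$.
- **C3.** $\mathbb E[\mathsf d(S,Z)^9]<\infty$ under $P_S\times P_Z^*$.
- **C4.** $V_d:=\operatorname{Var}\jmath_d(S)>0$.

Here $\jmath_d(s)=-\log\mathbb E_{P_Z^*}[\exp(\lambda^*(d-\mathsf d(s,Z)))]$ is the $\mathsf d$-tilted information and $\lambda^*=-\partial_dR_d$. The mean of $\jmath_d(S)$ is $R_d$.

### B. Packet-Erasure Interfaces

A *format* is a list of finite packet alphabets $\mathcal U_1,\dots,\mathcal U_K$, each with at least two letters. A *payload* is an element $u$ of their product. The size of a set $A\subseteq[K]$ of packets is
$$m(A)=\sum_{j\in A}\log|\mathcal U_j|.$$
Formats may change arbitrarily with $n$, subject to
$$m([K])\le\beta n \tag{1}$$
for some constant $\beta$, which may be as large as desired. In particular, $K\le K_n:=\beta n/\log 2$.

A *report* is a pair $(A,v)$ consisting of a set of packets and values for them. It is *correct* for $u$ if $v=u_A$.

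**Definition 1.** An *interface* is a format together with an arbitrary law $\nu$ on the subsets of $[K]$. Its *ideal channel* draws $A\sim\nu$ independently of $u$ and outputs $(A,u_A)$.

The block erasure channels of [1] are the case in which packets have equal sizes and $\nu$ is a product law.

**Definition 2.** A *network code* consists of an encoder $f(u,\Omega)$ into channel inputs of length $n$ and a decoder $g(y,\Omega)$ into reports. Here $\Omega$ is shared randomness, which also absorbs any private randomness. The code *realizes* an interface with error $\eta$ if, for every payload, the law of its report is within total variation $\eta$ of the output law of the ideal channel. A sequence of interfaces is *realizable* if it satisfies (1) and is realized with errors $\eta_n\to0$.

An *application code* maps the source block to a payload and maps the report to a reconstruction. It may use its own shared randomness, independent of $\Omega$.

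**Remark 1.** Independence of the erasures from the payload holds automatically when the payload is scrambled. Suppose a network code gives an incorrect report with probability $\eta$ when the payload is uniform. Add a shared uniform pad to each packet before encoding and remove it after decoding. The resulting code realizes an interface with error at most $\eta$.

### C. The Core of a Network Code

Let $U$ be a uniform payload, let $Y$ be the channel output and let $A$ be the reported set. Write $\mathsf{OK}$ for the event that the report is correct. A network code is *deterministic* if it does not use $\Omega$.

**Proposition 1.** *Let $W$ satisfy A1, and fix $\beta$ and $\varepsilon>0$. For all sufficiently large $n$, every deterministic network code satisfying (1) admits a map $u\mapsto B(u)\subseteq[K]$ such that, with $\Psi=(B(U),U_{B(U)})$,*
$$\mathbb E\big[m(A\setminus B(U))\,1_{\mathsf{OK}}\big]\le\varepsilon n,\qquad H(\Psi\mid Y)\le\varepsilon n. \tag{2}$$

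*Proof:* The proof is given in Appendix A.

The proposition assumes nothing about the rate or the error probability of the code. The idea is that a slightly better channel can simulate many outputs of $W^n$. Any packet that is delivered with non-negligible probability appears, with probability close to one, in one of a bounded number of these simulations.

## III. Results for Unknown Channels

Let $W_1,\dots,W_J$ be distinct channels satisfying A1, each a degraded version of the next. They are either all DMCs with a common input alphabet, or all Gaussian with a common power $\alpha$.

Let $\mathcal C$ be the capacity region of the corresponding degraded broadcast channel [10], [11]. In the discrete case it is described by
$$R_i\le I(X_i;Y_i\mid X_{i-1}),\qquad X_1\to\cdots\to X_J=X,$$
with $X_0$ constant. Define the compact convex set
$$\mathcal R=\{r\in\mathbb R_+^J:\ \text{for some }R\in\mathcal C,\ r_i\le R_1+\dots+R_i\text{ for all }i\}.$$

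A system for this family has one format, one network encoder and one application encoder, none of which depends on $i$. Over each $W_i$ it realizes an interface $\nu_i$, with errors tending to zero.

A throughput vector $r\in\mathbb R_+^J$ is *achievable* if some sequence of systems satisfies
$$\liminf_{n\to\infty}\frac1n\mathbb E_{\nu_i}[m(A)]\ge r_i\quad\text{for all }i.$$
A distortion vector $(D_i)$ is *achievable* if, for some sequence of systems, the end-to-end expected distortion over $W_i$ has limit superior at most $D_i$ for all $i$.

**Theorem 1.** *For a family as above, the following hold.*

*(a) A throughput vector $r$ is achievable if and only if $r\in\mathcal R$.*

*(b) Let the source and reproduction alphabets be finite, and let $k/n\to\rho\in(0,\infty)$. Then $(D_1,\dots,D_J)$ is achievable if and only if there exist $r\in\mathcal R$ and $P_{Z_1\cdots Z_J|S}$ such that*
$$\rho\,I(S;Z_1,\dots,Z_i)\le r_i,\qquad \mathbb E\,\mathsf d(S,Z_i)\le D_i,\qquad i\in[J]. \tag{3}$$

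*The converses hold even if the decoders know $i$. The direct parts hold with decoders that do not.*

*Proof:* The proof is given in Appendix B.

### A. Discussion of Theorem 1

For Gaussian channels with $\sigma_1>\dots>\sigma_J$, put $\sigma_{J+1}=0$. Then $\mathcal R$ consists of the vectors dominated by a nondecreasing nonnegative $r$ with
$$\sum_{i=1}^J(\sigma_i^2-\sigma_{i+1}^2)\,e^{2r_i}\le\alpha+\sigma_1^2 .$$
Thus a network that reaches the capacity of the best channel has zero throughput on all the others. A network that reaches the capacity of the worst channel gains nothing on the better ones.

The loss relative to unconstrained JSCC can be of first order. Consider a uniform binary source with Hamming distortion, $\rho=1$, and binary symmetric channels with crossover probabilities $1/2>p_1>p_2>0$. Uncoded transmission achieves $(D_1,D_2)=(p_1,p_2)$. Through any packet-erasure interface, $D_1=p_1$ forces $R_1=\log2-h(p_1)$. This forces $R_2=0$, so $D_2\ge p_1$.

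Positivity in A1 cannot simply be dropped. On two binary erasure channels with erasure probabilities in $(0,1)$, passing the bits through achieves both capacities at once. That point lies outside $\mathcal R$.

## IV. Second-Order Results for Known Channels

### A. A Kraft-Type Inequality for the Delivered Payload

Normalize the delivered amount as
$$T=\frac{m(A)-nC}{\sqrt{nV}}.$$

**Theorem 2.** *Let $W$ satisfy A1 and A2.*

*(a) For every $\beta$ and every $\tau>0$,*
$$\limsup_{n\to\infty}\ \sup\ \mathbb E\left[\frac{1_{\mathsf{OK}}\,1\{T\ge-\tau\}}{Q(\min\{T,\tau\})}\right]\le1. \tag{4}$$
*The supremum is over all formats satisfying (1) and all network codes, and the payload is uniform.*

*(b) A probability law $\pi$ on $[-\infty,\infty]$ is the weak limit of the laws of $T$ for a realizable sequence of interfaces if and only if $\pi(\{+\infty\})=0$ and*
$$\int_{\mathbb R}\frac{\pi(da)}{Q(a)}\le1. \tag{5}$$

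*Proof:* The proof is given in Appendix C.

An ordinary channel code carrying $nC+a\sqrt{nV}$ nats succeeds with probability about $Q(a)$. Inequality (5) therefore says that every attainable law comes from drawing $a$ at random and using such a code.

Since $Q<1$ on $\mathbb R$, every attainable law has an atom at $-\infty$. In particular, consider a memoryless block erasure channel with fixed block size, $O(n)$ blocks and total capacity $nC+O(\sqrt n)$. It has tight $T$, so it is not realizable, whatever its erasure probabilities. By contrast, on a physical binary erasure channel the pass-through interface gives $\pi=\mathcal N(0,1)$, for which the integral in (5) diverges.

### B. Source-Channel Coding with Labels

An *$L$-label interface* consists of $L$ interfaces $\nu_1,\dots,\nu_L$. The application chooses a label $\ell$ and a payload $u$ in the corresponding format, both depending on the source. The ideal channel outputs $(\ell,A,u_A)$ with $A\sim\nu_\ell$.

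The network encoder sees $(\ell,u)$, and the network decoder sees only the channel output and $\Omega$. Realizability is as in Definition 2. Any assignment of reliability levels that is fixed at design time is covered by $L=1$.

**Theorem 3.** *Let $W$ satisfy A1 and A2, and let the source satisfy C1–C4. Fix $L\ge1$ and $b\in\mathbb R$, and let $k=k_n$ satisfy*
$$\frac{nC-kR_d}{\sqrt{nV}}\to b.$$
*Put $s^2=CV_d/(R_dV)$, and let $G_c\sim\mathcal N(0,1)$ and $G_s\sim\mathcal N(-b,s^2)$ be independent. Define*
$$\epsilon_L(b)=1-\max_{a_1,\dots,a_L}\mathbb P\big(G_s\le a_\ell\le G_c\text{ for some }\ell\big). \tag{6}$$
*For every realizable sequence of $L$-label interfaces and all application codes, the end-to-end excess-distortion probability satisfies*
$$\liminf_{n\to\infty}\mathbb P(\mathsf d_k(S^k,Z^k)>d)\ge\epsilon_L(b).$$
*A sequence with one packet per label attains this bound. Moreover, for some $c=c(b,s)>0$,*
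$$\frac{c}{L+1}\le\epsilon_L(b)-Q\!\left(\frac b{\sqrt{1+s^2}}\right)\le\frac1{L+1}. \tag{7}$$

*Proof:* The proof is given in Appendix D.

### C. Discussion of Theorem 3

For $L=1$, the smallest backoff at which (6) permits excess-distortion probability $\epsilon$ is
$$nC-kR_d=\min_{(1-\epsilon_c)(1-\epsilon_s)=1-\epsilon}\Big[\sqrt{nV}\,Q^{-1}(\epsilon_c)+\sqrt{kV_d}\,Q^{-1}(\epsilon_s)\Big]+o(\sqrt n).$$
This is the performance of separate coding [6].

The Gaussian tail in (7) is the unconstrained JSCC optimum, whose backoff is $\sqrt{nV+kV_d}\,Q^{-1}(\epsilon)$ [6], [7]. For $s=1$ and $\epsilon=0.01$, the two backoffs are about $5.15\sqrt{nV}$ and $3.29\sqrt{nV}$.

None of this conflicts with [1]. The application does obtain a JSCC gain on the erasure channel it is given. Theorem 3 says that the network has paid at least that much to create the channel.

The second-order gain can be recovered by telling the network how long the current description is, and $\log_2L$ bits of such information leave a gap of order $1/L$.

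## V. Conclusion and Future Directions

Over Gaussian channels and positive DMCs, realizable packet-erasure interfaces achieve exactly what layered digital transmission achieves on a finite degraded family. Under the assumptions of Section IV, they achieve exactly the second-order performance of separate coding on a known channel, unless the protection depends on the source realization.

The results are asymptotic and do not address complexity or terms smaller than $\sqrt n$. They also do not cover interfaces that pass bit errors to the application, as in [2]. Other open cases are channel families that are not degraded and DMCs with zero entries.

## Appendix A: Proof of Proposition 1

We use the following case of reverse hypercontractivity. For $0<\kappa<1$ and bounded $\varphi\ge0$,
$$\mathbb E\log\mathsf T\varphi\ge\frac1\kappa\log\mathbb E\,\varphi^\kappa. \tag{8}$$
It holds in two settings (see also [21]):

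- The measure is standard Gaussian on $\mathbb R^n$, and $\mathsf T\varphi(z)=\mathbb E\,\varphi(\sqrt{1-\kappa}\,z+\sqrt\kappa\,Z)$ with $Z$ standard Gaussian [19].
- The measure is any product measure on a finite space, and $\mathsf T$ resamples each coordinate from its marginal, independently with probability $\kappa$ [20].

**Lemma 1.** *Let $W$ satisfy A1 and let $\xi>0$. Then $W$ is the cascade of a channel $W'$ and a kernel $\mathsf K$ with the following properties. Let $Y'$ be the output of $(W')^n$, and draw $Y^{(1)},Y^{(2)},\dots$ independently from $\mathsf K^n(\cdot|Y')$.*

*(a) $I(X;Y'\mid Y^{(1)})\le\xi n$ for every finitely supported input $X$.*

*(b) For each $\zeta>0$ there is $N_0$, independent of $n$, such that if $N\ge N_0$ and $W^n(G|x)\ge\zeta$, then*
$$\mathbb P\big(Y^{(1)},\dots,Y^{(N)}\notin G\mid X=x\big)\le\xi .$$

*Proof:* Fix a small $\theta>0$.

In the Gaussian case, let $W'$ have noise variance $(1-\theta)\sigma^2$ and let $\mathsf K$ add the remaining noise. Adding independent noise does not decrease differential entropy, so the information in (a) is at most $\frac n2\log\frac1{1-\theta}$. Apply (8) with $\kappa=\theta$ to $\varphi(z)=1_G(x+\sigma z)$. This gives
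$$\mathbb E\Big[\log\frac1{\mathsf K^n(G|Y')}\,\Big|\,X=x\Big]\le\frac1\kappa\log\frac1{W^n(G|x)}. \tag{9}$$

In the discrete case, put $\kappa=\theta/|\mathcal Y|$ and $W'=(W-\kappa)/(1-\theta)$. This is a channel when $\kappa<w$. Let $\mathsf K$ replace its input by a uniform letter with probability $\theta$. By Fano's inequality, the information in (a) is at most $n(h(\theta)+\theta\log|\mathcal Y|)$.

Every entry of $\mathsf K$ is at least $\kappa$. For each input letter $a$ we may therefore write
$$\mathsf K=(1-\kappa)\mathsf K_a+\kappa W(\cdot|a),$$
where the kernel $\mathsf K_a$ maps $W'(\cdot|a)$ to $W(\cdot|a)$. Thus $\mathsf K^n$ consists of $\bigotimes_t\mathsf K_{x_t}$ followed by the resampling $\mathsf T$ for the measure $W^n(\cdot|x)$. Jensen's inequality for the first stage and (8) for the second give (9) again.

In both cases (a) holds for small $\theta$. For (b), distinguish whether $\mathsf K^n(G|Y')<N^{-1/2}$. By (9) and Markov's inequality, the probability in (b) is at most
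$$\frac{2\log(1/\zeta)}{\kappa\log N}+e^{-\sqrt N},$$
which tends to zero as $N\to\infty$. ∎

We now prove the proposition. Let $1/\xi\ge4$ be an integer, and take $W'$ and $\mathsf K$ from Lemma 1. Put $\zeta_0=\xi$. Given $\zeta_i$, choose an integer $N_i\ge1/\zeta_i$ that satisfies Lemma 1(b) for $\zeta_i$, and put $\zeta_{i+1}=\xi/N_i<\zeta_i$. These numbers depend on neither $n$ nor the code.

Define
$$q_j(u)=\mathbb P(\mathsf{OK},\ j\in A\mid U=u).$$
The bands $\{j:\zeta_{i+1}\le q_j(U)<\zeta_i\}$, for $0\le i<1/\xi$, are disjoint. By (1), one of them has expected size at most $\xi\beta n$. Fix that index $i$, put $N=N_i$, and set
$$B(u)=\{j:q_j(u)\ge\zeta_i\}.$$
The first quantity in (2) is then at most $\zeta_i\beta n\le\xi\beta n$.

Apply the decoder to $Y^{(1)},\dots,Y^{(N)}$, each of which is distributed as the output of $W^n$. Let $\widehat B$ be the union of the sets in those reports that are correct. The pair $(\widehat B,U_{\widehat B})$ is determined by these outputs and by $N$ bits that mark the correct reports.

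Condition on $U$. A packet in $B(U)$ is missing from $\widehat B$ with probability at most $\xi$, by Lemma 1(b). A packet with $q_j(U)<\zeta_{i+1}$ belongs to $\widehat B$ with probability at most $N\zeta_{i+1}=\xi$. All other packets lie in the chosen band. Hence, writing $B=B(U)$,
$$\mathbb E\,m(B\setminus\widehat B)\le\xi\beta n,\qquad\mathbb E\,m(B\triangle\widehat B)\le2\xi\beta n .$$

Every packet has size at least $\log2$, so $\mathbb E|B\triangle\widehat B|\le2\xi K_n$. Subadditivity and concavity of entropy give $H(B\triangle\widehat B)\le K_nh(2\xi)$.

To recover $\Psi$, it suffices to supply the $N$ bits, the set $B\triangle\widehat B$, and the packets in $B\setminus\widehat B$. The simulated outputs are independent of $U$ given $Y'$, so
$$H(\Psi\mid Y')\le N\log2+K_nh(2\xi)+\xi\beta n .$$
Finally, take $Y=Y^{(1)}$. Lemma 1(a) gives
$$H(\Psi\mid Y)=H(\Psi\mid Y')+I(\Psi;Y'\mid Y)\le H(\Psi\mid Y')+\xi n .$$
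Choosing $\xi$ small and then $n$ large proves (2). ∎

## Appendix B: Proof of Theorem 1

### Converse

Fix $\varepsilon>0$ and a value $\omega$ of $\Omega$. Feed a uniform payload to the network encoder, and send the codeword through all $J$ channels independently. Let $Y_i$, $A_i$ and $\mathsf{OK}_i$ refer to channel $i$. Proposition 1 gives cores $B_i=B_i(U)$ and variables $\Psi_i$. Put
$$R_i=\frac1nI(\Psi_i;Y_i\mid\Psi_1,\dots,\Psi_{i-1}).$$

Use $(\Psi_1,\dots,\Psi_i)$ as the $i$th auxiliary variable in superposition coding for the $n$-fold broadcast channel. This shows that $R$ is achievable, so $R\in\mathcal C$.

A value of $(\Psi_1,\dots,\Psi_i)$ fixes $U$ on $B_1\cup\dots\cup B_i$. Its probability is therefore at most $\exp(-m(B_1\cup\dots\cup B_i))$. By the chain rule and (2),
$$\mathbb E\,m(B_1\cup\dots\cup B_i)\le H(\Psi_1,\dots,\Psi_i)\le n(R_1+\dots+R_i)+J\varepsilon n .$$
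Also, by (1) and (2),
$$\mathbb E\,m(A_i\setminus B_i)\le\varepsilon n+\beta n\,\mathbb P(\mathsf{OK}_i^c\mid\omega).$$
Together these give
$$\frac1n\mathbb E[m(A_1\cup\dots\cup A_i)\mid\omega]\le R_1+\dots+R_i+2J\varepsilon+\beta\sum_{i'=1}^J\mathbb P(\mathsf{OK}_{i'}^c\mid\omega).$$

Average over $\omega$, using the convexity of $\mathcal R$ and $\mathbb P(\mathsf{OK}_i^c)\le\eta_n$, and let $\varepsilon\to0$ slowly with $n$. The law of $A_i$ is within $\eta_n$ of $\nu_i$. We can therefore couple sets $\widetilde A_i\sim\nu_i$ so that $\widetilde A_i=A_i$ for all $i$, except with probability at most $J\eta_n$. Thus there are vectors $r^{(n)}\in\mathcal R$ such that
$$\frac1n\mathbb E\,m(\widetilde A_1\cup\dots\cup\widetilde A_i)\le r_i^{(n)}+o(1),\qquad i\in[J]. \tag{10}$$
Compactness of $\mathcal R$ proves the converse in (a).

For (b), draw $(\widetilde A_1,\dots,\widetilde A_J)$ from this coupling, independently of the source and of the application's randomness. Let $Z_i^k$ be the application's reconstruction from the packets in $\widetilde A_i$. This is its reconstruction on the $i$th ideal channel. Since $\mathsf d$ is bounded, its expected distortion is at most $D_i+o(1)$.

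Condition on the sets and on the application's randomness. The first $i$ reconstructions are then functions of the packets in $\widetilde A_1\cup\dots\cup\widetilde A_i$. By (10),
$$I(S^k;Z_1^k,\dots,Z_i^k)\le nr_i^{(n)}+o(n).$$
Let $P_{Z_1\cdots Z_J|S}$ be the average of the $k$ per-letter conditional laws. The source is memoryless and mutual information is convex in the conditional law, so the left side is at least $kI(S;Z_1,\dots,Z_i)$. Passing to a convergent subsequence gives (3).

### Achievability

Take $R\in\mathcal C$ whose partial sums dominate $r$, and reduce its positive components slightly. Use one packet for each layer of positive rate, and use a superposition code. Over $W_i$, the decoder reports the layers with index at most $i$. It can identify $i$ with vanishing error from $O(\sqrt n)$ pilot symbols. Remark 1 turns this code into a realization of the corresponding interfaces, which proves (a).

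For (b), fill the packets with a successive refinement code, leaving an arbitrarily small fraction of the source symbols undescribed. Such a code exists under the cumulative rate conditions (3) [9]. The application uses the best reconstruction supported by the packets it receives. A diagonal argument removes the slack. ∎

## Appendix C: Proof of Theorem 2

The expectation in (4) is an average over $\Omega$, so it suffices to consider deterministic codes. All $o(1)$ terms below are uniform over formats and codes.

Let $\mu$ be the uniform law of $U$, let $X=f(U)$, and let $P_Y$ be the output density. Define
$$\imath(u;y)=\log\frac{W^n(y|f(u))}{P_Y(y)},\qquad\mathcal F=\mathsf{OK}\cap\{T\ge-\tau\}.$$
We abbreviate $\imath=\imath(U;Y)$.

### Step 1: Standard bounds

There is an output law $P^\circ$ such that $\imath^\circ=\log[W^n(Y|X)/P^\circ(Y)]$ satisfies
$$\mathbb P\big(\imath^\circ\ge nC+t\sqrt{nV}\mid X=x\big)\le Q(t)+o(1) \tag{11}$$
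uniformly in $x$ and $t$. We recall the argument (cf. [24], [25]).

For a DMC, let $P^\circ$ be the uniform mixture of $(PW)^n$ over the input types $P$. If $x$ has type $P$, then $\imath^\circ$ is at most $|\mathcal X|\log(n+1)$ plus a sum of independent bounded terms with total mean $nI(P,W)\le nC$. Consider any sequence of inputs whose types converge. If the limit is not the capacity-achieving distribution, Chebyshev's inequality shows that the probability tends to zero. Otherwise the variance per letter tends to $V$, and the central limit theorem applies.

For the Gaussian channel, let $P^\circ=\mathcal N(0,\alpha+\sigma^2)^n$. Put $\Gamma=\alpha/\sigma^2$ and $\Gamma_x=\|x\|^2/(n\sigma^2)\le\Gamma$. After a rotation, $\imath^\circ$ is an i.i.d. sum with per-letter mean and variance
$$C-\frac{\Gamma-\Gamma_x}{2(1+\Gamma)}\qquad\text{and}\qquad\frac{\Gamma^2+2\Gamma_x}{2(1+\Gamma)^2}.$$
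The same two cases arise, according to whether $\Gamma_x\to\Gamma$. In both models, uniformity in $t$ follows from monotonicity and the continuity of $Q$.

Next, $e^{\imath-\imath^\circ}$ and $1_{\mathsf{OK}}\,e^{m(A)-\imath}$ both have mean at most one. For the second, note that a report $(A,v)$ is correct for a fraction $e^{-m(A)}$ of the payloads. Thus, with probability $1-o(1)$,
$$\imath\le\imath^\circ+\log n,\qquad\text{and}\qquad m(A)\le\imath+\log n\ \text{ if }\mathsf{OK}\text{ occurs}. \tag{12}$$
In particular, $\mathbb P(\imath>nC+\gamma n)=o(1)$ for every $\gamma>0$.

### Step 2: A successful report locates the codeword

For a DMC, let $\Delta(x,x')$ count the positions $t$ at which $W(\cdot|x_t)\ne W(\cdot|x'_t)$. For the Gaussian channel, let $\Delta(x,x')=\|x-x'\|^2/\sigma^2$. In both cases there is $c_0>0$ such that
$$\int\sqrt{W^n(y|x)W^n(y|x')}\,dy\le e^{-c_0\Delta(x,x')}. \tag{13}$$

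Draw $U'$ from the posterior of the payload given $Y$, conditionally independently of $U$. Put $X'=f(U')$, and let $\mathsf{OK}'$ be the event that the report is correct for $U'$. We claim that, for every $\delta>0$,
$$\mathbb P\big(\mathcal F,\ \mathsf{OK}',\ \Delta(X,X')>\delta n\big)=o(1). \tag{14}$$

Fix $\gamma\in(0,\beta/8)$ and $\varepsilon>0$, and take $B=B(U)$ and $\Psi$ from Proposition 1. A value of $\Psi$ has probability at most $e^{-m(B)}$, so
$$m(B)\le-\log P(\Psi\mid Y)+\log\frac{P(\Psi\mid Y)}{P(\Psi)}.$$
By (2), the first term exceeds $\gamma n$ with probability at most $\varepsilon/\gamma$. The variable $e^{-\imath}P(\Psi|Y)/P(\Psi)$ has mean at most one. Hence the second term exceeds $nC+\gamma n$ with probability $o(1)$.

The pair $(U',Y)$ has the same law as $(U,Y)$. Using (2) once more, we conclude that on $\mathcal F$, outside an event of probability at most $2\varepsilon/\gamma+o(1)$,
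$$m(A\setminus B)\le\gamma n,\qquad m(B)\le nC+2\gamma n,\qquad\max\{\imath(U;Y),\imath(U';Y)\}\le nC+\gamma n. \tag{15}$$

For large $n$, the event $\mathcal F$ implies $m(A)\ge nC-\gamma n$. With (15), this gives
$$m(A\cap B)\ge nC-2\gamma n,\qquad m(B\setminus A)\le4\gamma n .$$
If $\mathsf{OK}'$ also occurs, then $U'$ and $U$ agree on $A\cap B$. Therefore $U'\in\mathcal N(U)$, where $\mathcal N(u)$ is the set of payloads that agree with $u$ on $B(u)\setminus F$ for some $F\subseteq B(u)$ satisfying
$$m(F)\le4\gamma n,\qquad m(B(u)\setminus F)\ge nC-2\gamma n .$$

Each such $F$ has at most $(4\gamma/\beta)K_n$ elements, so there are at most $\exp(K_nh(4\gamma/\beta))$ choices of $F$. Consequently,
$$\mu(\mathcal N(u))\le\exp\big(-nC+2\gamma n+K_nh(4\gamma/\beta)\big). \tag{16}$$

The joint density of $(U,U',Y)$ is
$$\mu(u)\mu(u')\sqrt{W^n(y|f(u))\,W^n(y|f(u'))}\ \exp\Big(\frac{\imath(u;y)+\imath(u';y)}2\Big).$$
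On the event (15), the last factor is at most $e^{nC+\gamma n}$. Integrate over $y$ using (13), and then sum over $u'\in\mathcal N(u)$ using (16). The probability in (14) is at most
$$\frac{2\varepsilon}\gamma+o(1)+\exp\big(3\gamma n+K_nh(4\gamma/\beta)-c_0\delta n\big).$$
Choose $\gamma$ so small that the exponent is a negative multiple of $n$. Since $\varepsilon$ is arbitrary, (14) follows.

Now define
$$p_\delta(u,y)=\mathbb P\big(\Delta(f(u),X')\le\delta n\mid Y=y\big),\qquad p_0(y)=\mathbb P(\mathsf{OK}\mid Y=y).$$
For any $\xi>0$ we have $\mathbb P(\mathsf{OK},\ p_0(Y)\le\xi)\le\xi$. Moreover,
$$p_\delta(U,Y)\ge p_0(Y)-\mathbb P\big(\mathsf{OK}',\ \Delta(X,X')>\delta n\mid U,Y\big).$$
By (14), the subtracted term has expectation $o(1)$ on $\mathcal F$. Hence $\mathbb P(\mathcal F,\ p_\delta(U,Y)<\xi/2)\le\xi+o(1)$. As $\xi$ is arbitrary,
$$\mathbb P\big(\mathcal F,\ p_\delta(U,Y)<1/n\big)=o(1). \tag{17}$$

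### Step 3: The localized information density has small variance

Define
$$\imath_\delta(u;y)=\imath(u;y)-\log p_\delta(u,y)=-\log\sum_{u':\,\Delta(f(u),f(u'))\le\delta n}\mu(u')\,\frac{W^n(y|f(u'))}{W^n(y|f(u))}. \tag{18}$$
We claim that, for a constant $c_1$ depending only on $W$,
$$\operatorname{Var}\big(\imath_\delta(u;Y)\mid U=u\big)\le c_1\delta n. \tag{19}$$

In the Gaussian case, write $y=f(u)+\sigma z$. The logarithm of each term in the sum is affine in $z$, with gradient of norm at most $\sqrt{\delta n}$. Thus $\imath_\delta$ is $\sqrt{\delta n}$-Lipschitz in $z$, and the Gaussian Poincaré inequality gives (19).

In the discrete case, let $\phi_t(y)$ be the fraction of the sum contributed by those $u'$ whose channel row at position $t$ differs from that of $u$. Then
$$\sum_t\phi_t(y)^2\le\sum_t\phi_t(y)\le\delta n .$$
Changing $y_t$ multiplies each of those terms by a factor in $[w^2,w^{-2}]$ and leaves the other terms unchanged. The logarithm of the sum therefore increases by at most $w^{-2}\phi_t(y)$. By concavity of the logarithm, it decreases by at most $\phi_t(y)\log w^{-2}$. The Efron–Stein inequality gives (19) with $c_1=w^{-4}$.

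### Step 4: Proof of (a)

Fix $\xi>0$, put $\delta=\xi^3$, and define
$$a(u)=\frac{\mathbb E[\imath_\delta(u;Y)\mid U=u]-nC}{\sqrt{nV}}.$$
By (19) and Chebyshev's inequality,
$$\big|\imath_\delta(U;Y)-nC-a(U)\sqrt{nV}\big|\le\xi\sqrt{nV}$$
except with probability at most $c_1\xi/V$. By (17) and (18), we also have $\imath\le\imath_\delta(U;Y)\le\imath+\log n$ on $\mathcal F$, except with probability $o(1)$.

Combine these facts with (12). On $\mathcal F$, outside an event of probability at most $c_1\xi/V+o(1)$,
$$T\le a(U)+2\xi\qquad\text{and}\qquad\imath^\circ\ge nC+(a(U)-2\xi)\sqrt{nV}.$$

The integrand in (4) is at most $1/Q(\tau)$, and $1/Q$ is increasing. Conditioning on $U$ and applying (11), we bound the expectation in (4) by
$$\frac{c_1\xi/V+o(1)}{Q(\tau)}+\sup_{a\in\mathbb R}\frac{Q(a-2\xi)+o(1)}{Q(\min\{a+2\xi,\tau\})}.$$
Since $|Q'|\le1/2$, we have $Q(a-2\xi)\le Q(\min\{a+2\xi,\tau\})+2\xi$. The bound is thus at most
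$$1+\frac{(c_1/V+2)\xi+o(1)}{Q(\tau)}.$$
Letting $n\to\infty$ and then $\xi\to0$ proves (4).

### Step 5: Proof of (b)

For necessity, consider the function $1\{t>-\tau\}/Q(\min\{t,\tau\})$. It is bounded and lower semicontinuous on $[-\infty,\infty]$. By (4), its expectation under the ideal channel is at most $1+o(1)+\eta_n/Q(\tau)$. Its integral against $\pi$ is therefore at most one. Letting $\tau\to\infty$ gives $\pi(\{+\infty\})=0$ and (5).

For sufficiency, we first build a single-packet code. Let $\log M=nC+a\sqrt{nV}+o(\sqrt n)$. There are channel codes with $nM$ messages whose average success probability tends to $Q(a)$ [24], [25].

Use a shared uniformly random permutation to assign the $M$ payloads to messages. Report an erasure if the decoded message is unassigned. The payload is then delivered with a probability that does not depend on it and tends to $Q(a)$. An incorrect report has probability at most $1/n$.

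Now suppose that the restriction of $\pi$ to $\mathbb R$ has finitely many atoms $a_1<a_2<\cdots$. Choose packets whose cumulative sizes are $nC+a_i\sqrt{nV}+O(1)$. Using $\Omega$, select $i$ with probability $\pi(\{a_i\})/Q(a_i)$, and send the first $i$ packets together with the code above. With the remaining probability, deliver nothing. By (5), these selection probabilities sum to at most one, and the limit law of $T$ is $\pi$.

For general $\pi$, move the mass outside a large bounded interval to $-\infty$ and round the rest down to a fine grid. This preserves (5). A diagonal argument completes the proof. ∎

## Appendix D: Proof of Theorem 3

Write $\jmath=\sum_{t=1}^k\jmath_d(S_t)$. By the central limit theorem, $(\jmath-nC)/\sqrt{nV}$ converges in law to $G_s$.

We use two results from [8]. The first is
$$\mathbb E\exp\big(\jmath_d(S)+\lambda^*d-\lambda^*\mathsf d(S,z)\big)\le1\quad\text{for every }z.$$
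It implies that, for every $z^k$ and every real $\gamma$,
$$\mathbb P\big(\mathsf d_k(S^k,z^k)\le d,\ \jmath\ge\gamma\big)\le e^{-\gamma}. \tag{20}$$
The second is [8, Lemma 2]. With probability $1-O(k^{-1/2})$,
$$-\log(P_Z^*)^{k}\{z^k:\mathsf d_k(S^k,z^k)\le d\}\le\jmath+O(\log k). \tag{21}$$

### Converse

Replacing the network by the ideal channel changes the success probability by at most $\eta_n$. Condition on the application's randomness.

For a given label $\ell$ and set $A$, the decoder has at most $e^{m(A)}$ possible reconstructions. Apply (20) to each of them, average over $A\sim\nu_\ell$, and sum over $\ell$. The probability of succeeding while $\jmath\ge m(A)+\log n$ is at most $L/n$. Hence
$$\mathbb P(\mathsf d_k\le d)\le\eta_n+\frac Ln+\mathbb E\Big[\max_\ell\ \nu_\ell\{A:m(A)>\jmath-\log n\}\Big]. \tag{22}$$

For each fixed $\ell$, the sequence $\nu_\ell$ is itself realizable: fix the label at the encoder, and replace any report with a different label by the empty report.

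Pass to a subsequence that attains the limit superior of the success probability and along which the law of $T$ under each $\nu_\ell$ converges, say to $\pi_\ell$. By Theorem 2(b), each $\pi_\ell$ satisfies (5) and has no mass at $+\infty$.

Represent the convergence of $(\jmath-nC)/\sqrt{nV}$ as almost sure convergence. The portmanteau theorem and the reverse Fatou lemma then give, from (22),
$$\limsup_{n\to\infty}\mathbb P(\mathsf d_k\le d)\le\mathbb E\max_\ell\pi_\ell([G_s,\infty)).$$

Let $\alpha_1,\dots,\alpha_L$ be independent of each other and of $(G_s,G_c)$. Let $\alpha_\ell$ have law $\pi_\ell(da)/Q(a)$ on $\mathbb R$, with its remaining mass at $-\infty$. Inequality (5) makes this a valid probability law. For real $t$,
$$\pi_\ell([t,\infty))=\mathbb P(t\le\alpha_\ell\le G_c).$$
It follows that
$$\mathbb E\max_\ell\pi_\ell([G_s,\infty))\le\mathbb P(G_s\le\alpha_\ell\le G_c\text{ for some }\ell)\le1-\epsilon_L(b).$$

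### Achievability

The objective in (6) is continuous on $[-\infty,\infty]^L$, and infinite thresholds contribute nothing. It therefore has a finite maximizer $a_1\le\dots\le a_L$. Put
$$M_\ell=\big\lceil\exp(nC+a_\ell\sqrt{nV})\big\rceil .$$

The application draws a shared i.i.d. codebook from $(P_Z^*)^k$. Let $I$ be the index of the first codeword within distortion $d$ of the source block. By (21),
$$\liminf_{n\to\infty}\mathbb P(I\le M_\ell)\ge\mathbb P(G_s\le a_\ell).$$
The application chooses the least $\ell$ with $I\le M_\ell$ and sends $I$ as a single packet. If there is no such $\ell$, it sends an arbitrary input.

The network sends the label in $\lceil\log^2n\rceil$ channel uses, with vanishing error probability. It sends the packet in the remaining uses with the code from Step 5 of Appendix C. This realizes an $L$-label interface whose delivery probabilities tend to $Q(a_\ell)$.

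Put $Q(a_{L+1})=0$. Summation by parts shows that the limit inferior of the success probability is at least
$$\sum_{\ell=1}^L\big(Q(a_\ell)-Q(a_{\ell+1})\big)\,\mathbb P(G_s\le a_\ell)=1-\epsilon_L(b).$$

### Proof of (7)

We have $\mathbb P(G_s>G_c)=Q(b/\sqrt{1+s^2})$. The difference in (7) is therefore the minimum, over the thresholds, of the probability that $G_s\le G_c$ and that no threshold lies between them.

For the upper bound, choose thresholds that split the law of $G_c$ into $L+1$ equiprobable cells. The event requires $G_c$ to fall in the same cell as $G_s$, which has probability $1/(L+1)$.

For the lower bound, let $2c>0$ be the minimum of the joint density of $(G_s,G_c)$ on $[0,1]^2$. Any thresholds cut $[0,1]$ into at most $L+1$ intervals, with lengths $l_i$ summing to one. The event has probability at least $c\sum_il_i^2\ge c/(L+1)$. ∎

## References

[1] A. Mahmood, H. Viswanathan, and J. Du, "Lossy joint source-channel coding over unknown channels," arXiv:2606.07933, 2026.

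[2] T.-Y. Tung, H. Esfahanizadeh, J. Du, and H. Viswanathan, "Multi-level reliability interface for semantic communications over wireless networks," arXiv:2407.05487, 2024.

[3] H. Esfahanizadeh, N. Fayaz, J. Du, and H. Viswanathan, "Block erasure-aware semantic multimedia compression via JSCC autoencoder," preprint, 2026.

[4] A. Mahmood, "Weighted unequal error protection over a Rayleigh fading channel," arXiv:2602.24225, 2026.

[5] A. Mahmood, "Joint source-channel coding of Gaussian sources over block erasure channels: Nonasymptotic bounds and channel-uniform normal approximations," arXiv:2609.38725, 2026.

[6] D. Wang, A. Ingber, and Y. Kochman, "The dispersion of joint source-channel coding," in *Proc. Allerton Conf.*, 2011.

[7] V. Kostina and S. Verdú, "Lossy joint source-channel coding in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[8] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

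[9] B. Rimoldi, "Successive refinement of information: Characterization of the achievable rates," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[10] P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge Univ. Press, 2011, ch. 5.

[12] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[13] C. T. K. Ng, D. Gündüz, A. Goldsmith, and E. Erkip, "Distortion minimization in Gaussian layered broadcast coding with successive refinement," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[14] S. Verdú and S. Shamai, "Variable-rate channel capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[15] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, 1980.

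[16] Y. Y. Shkel, V. Y. F. Tan, and S. C. Draper, "Unequal message protection: Asymptotic and non-asymptotic tradeoffs," arXiv:1405.0891, 2014.

[17] M. X. Cao, N. Ramakrishnan, M. Berta, and M. Tomamichel, "Channel simulation: Finite blocklengths and broadcast channels," arXiv:2212.11666, 2022.

[18] A. Oufkir and M. Berta, "Channel dichotomies," arXiv:2610.41858, 2026.

[19] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[20] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[21] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2020.

[22] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, 2000.

[23] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

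[24] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[25] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
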